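# A SHORT PROOF THAT SIGMOID GATES OUTPERFORM BOOLEAN THRESHOLD GATES IN DEPTH TWO

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Neural networks are usually built from analog elements, even when their inputs and outputs are bits. For $\gamma:\mathbb R\to\mathbb R$, a *$\gamma$-gate* applies $\gamma$ to an affine function $\sum_i w_iz_i-t$ of its inputs, and a *$\gamma$-circuit* is an acyclic network of such gates. The choice $\gamma(z)=1/(1+e^{-z})$ gives sigmoid circuits, and $\gamma(z)=[z\ge 0]$ gives boolean threshold circuits. Here $[P]$ is 1 if $P$ holds and 0 otherwise.

Maass, Schnitger and Sontag [MSS] separated the two models by means of the function

$$F_n(x,y):=\mathit{Majority}(x)\oplus\mathit{Majority}(y),\qquad x,y\in\{0,1\}^n,$$

where $\mathit{Majority}(x)=[\,|x|\ge n/2\,]$ and $|x|$ is the number of ones in $x$. In depth 2, five sigmoid gates compute $F_n$, but no constant number of boolean threshold gates does, whatever their weights.

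The difficult half of this result is the lower bound. The proof in [MSS] bounds the weights of the top gate and brings each bottom gate into one of four normal forms. It then controls these forms by variance estimates and applies the Discriminator Lemma of [HMPST] to a specially designed distribution. This yields $\Omega(\log\log n/\log\log\log n)$ gates, or $\Omega(\log n/\log\log n)$ if the top weights are $\pm1$.

In this paper we replace that argument by two short lemmas. The first finds a restriction after which every bottom gate is *exactly* a threshold function of $|x|$ and $|y|$, so that there are no approximation errors to control. The second evaluates the circuit at the four corners of a rectangle. Together they give $\Omega(\log n)$ gates for arbitrary real weights, even if the inputs may also be wired directly to the top gate (Theorem 2). Section 3 contains the whole proof and uses no outside results. Section 2 proves the easy half of the separation (Theorem 1). Section 4, which is not needed for the separation, shows that the same two lemmas lead to the optimal bound $\Theta(\log^2 n)$ (Theorem 3).

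Several ideas come from earlier work. From [MSS] we take the use of extreme weights to move a threshold, the picture of a gate as a line in the plane, and the search for a scale at which no gate is useful. Anti-concentration of the contribution of the fixed variables is the usual basis of restriction lemmas for threshold gates ([KW], [CSS]). There it makes gates constant or nearly so, whereas we make them symmetric. The four-corner test is the classical reason why one threshold gate cannot compute XOR ([MP]). For real inputs, XOR-shaped regions of the plane are known obstacles to nets with one hidden layer (see [BKP]).

After [MSS], DasGupta and Schnitger [DS] obtained an $\Omega(\log n)$ separation that holds in every depth. It concerns a different function and needs a smoother $\gamma$. No such depth-independent bound holds for $F_n$, which has boolean threshold circuits of constant size in depth 3. Recent separations for other functions are due to Li, Reichman, Williams and Wu [LRWW]. We know of no earlier alternative proof of the lower bound for $F_n$.

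We use the output convention of [MSS].

**Definition 1** *A $\gamma$-circuit computes a boolean function $F$ with separation $\eta$ if, for some real $t_C$, its output is at least $t_C+\eta$ on $F^{-1}(1)$ and at most $t_C-\eta$ on $F^{-1}(0)$.*

## 2 FIVE SMOOTH GATES SUFFICE

The hypothesis on $\gamma$ is that of [MSS]:

(NL) *$\gamma$ is differentiable near some rational point $z_0$, and $\kappa:=\gamma''(z_0)$ exists and is not zero.*

The sigmoid satisfies (NL) with $z_0=1$. The circuit below is also that of [MSS]; we only shorten its analysis. Put

$$X:=4|x|-2n+1,\qquad Y:=4|y|-2n+1. \tag{1}$$

Then $1\le |X|,|Y|\le 2n+1$, and $F_n(x,y)=1$ if and only if $XY<0$.

**Theorem 1** *If $\gamma$ satisfies (NL), then $F_n$ is computed with separation $\Omega(1/n^2)$ by a depth 2 $\gamma$-circuit with 5 gates, whose weights and thresholds are rationals of absolute value $O(1)$.*

**Proof:** The even function $\theta(z):=\gamma(z_0+z)+\gamma(z_0-z)$ satisfies $\theta'(z)/z\to2\kappa$ as $z\to0$. Choose a rational $\epsilon>0$ such that $1\le\theta'(z)/(\kappa z)\le3$ on $(0,\epsilon]$. Let $u=\epsilon X/(6n)$ and $v=\epsilon Y/(6n)$, so that $\epsilon/(6n)\le|u|,|v|\le\epsilon/2$. Cauchy's mean value theorem for $\theta(z)$ and $z^2$, applied between $|u-v|$ and $|u+v|$, gives

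$$h:=\theta(u-v)-\theta(u+v)=-c\,\kappa\,uv\quad\text{for some }c\in[2,6].$$

Note that $h$ is a signed sum of four $\gamma$-gates and that $0<|h|\le2|\kappa|\epsilon^2$.

As $\kappa\neq0$, there is a rational $z_1$ near $z_0$ with $\gamma'(z_1)\ne0$. Let the top gate compute $\gamma(z_1+\lambda h)$, where $\lambda$ is rational and $\mu:=\lambda\kappa\gamma'(z_1)>0$. If $|\lambda|$ is a small enough constant, then

$$\gamma(z_1+\lambda h)-\gamma(z_1)=c'\gamma'(z_1)\lambda h=-cc'\mu\,uv\quad\text{for some }c'\ge\tfrac12 .$$

This number has the sign of $-XY$ and absolute value at least $\mu\epsilon^2/(36n^2)$. Take $t_C=\gamma(z_1)$. □

## 3 A CONSTANT NUMBER OF BOOLEAN GATES DOES NOT SUFFICE

From now on, gates are boolean threshold gates with arbitrary real weights and thresholds. The top gate of a depth 2 circuit may read the inputs as well as the bottom gates.

**Theorem 2** *Every depth 2 boolean threshold circuit for $F_n$ has $\Omega(\log n)$ gates. In particular, $F_n$ has no such circuits of constant size.*

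In section 3.1 we turn the bottom gates into half-planes. In section 3.2 we show that the parameters of these half-planes must satisfy a triangle inequality at every scale. In section 3.3 we exhibit too many scales.

### 3.1 Making All Gates Symmetric

**Definition 2** *A gate with inputs $x,y$ is symmetric if it computes a function of the form $[\,a|x|+b|y|\ge\tau\,]$ with $a,b,\tau\in\mathbb R$.*

**Lemma 1** *Let $k,m\ge1$, $K=km(m+1)^2$ and $n\ge m+2kK$. For any gates $G_1,\dots,G_k$ with inputs $x,y\in\{0,1\}^n$, there is a restriction that turns $F_n$ into $F_m$ and makes every $G_j$ symmetric.*

**Proof:** Setting $x_n=y_n=n\bmod 2$ turns $F_n$ into $F_{n-1}$, so we may assume that $n=m+2kK$.

For $j=1,\dots,k$ repeat the following step $K$ times. Among the variables not yet removed, remove an $x$-variable of largest weight in $G_j$ and another of smallest weight, and do the same for $y$. (Weights are compared as signed numbers.) Call these four variables a *switch* of $G_j$. The switch is *on* if its two largest-weight variables are 1 and its two smallest-weight variables are 0. It is *off* under the opposite assignment.

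Choose $p_1,\dots,p_k\in\{0,\dots,K\}$ independently and uniformly. For each $j$, turn the first $p_j$ switches of $G_j$ on and its other switches off. In each of $x$ and $y$ this leaves $m$ variables free and fixes equally many zeros and ones. Hence $F_n$ becomes $F_m$.

Fix $j$, and let $x,y$ now denote the free variables. Let $[a,a+\delta_1]$ and $[b,b+\delta_2]$ be the smallest intervals containing the weights in $G_j$ of the free $x$-variables and the free $y$-variables. Put $\delta=\delta_1+\delta_2$. The restricted gate computes

$$[\,a|x|+b|y|+e(x,y)\ge\tau\,],\qquad\text{where } 0\le e(x,y)\le m\delta .$$

Only $\tau$, the original threshold minus the contribution of all fixed variables, depends on $p_1,\dots,p_k$. Deleting the term $e(x,y)$ does not change this function unless $\tau$ lies in one of the $(m+1)^2$ half-open intervals

$$(\,ai+bi',\ ai+bi'+m\delta\,],\qquad i,i'\in\{0,\dots,m\}.$$

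If $\delta=0$, these intervals are empty. Otherwise condition on all $p_l$ with $l\ne j$. The free variables were still available when each switch of $G_j$ was chosen, so increasing $p_j$ by one decreases $\tau$ by at least $\delta$. Each interval therefore contains $\tau$ for at most $m$ values of $p_j$.

Thus $G_j$ fails to be symmetric with probability at most $m(m+1)^2/(K+1)<1/k$. By the union bound, some choice of $p_1,\dots,p_k$ works for all $k$ gates. □

### 3.2 The Four Corners of a Rectangle

Let $m$ be even, and use the centered coordinates $u=|x|-m/2$ and $v=|y|-m/2$ for $x,y\in\{0,1\}^m$. After shifting its threshold, we write each symmetric gate as $g(u,v)=[\,au+bv\ge\tau\,]$.

**Definition 3** *The gate $g$ covers a pair $(r,s)$ of positive integers if $ab\ne0$ and each of the three numbers $|a|r,\ |b|s,\ |\tau|$ is at most the sum of the other two.*

**Lemma 2** *If a depth 2 circuit with symmetric bottom gates computes $F_m$, then every pair $(r,s)\in\{1,\dots,m/2\}^2$ is covered by some bottom gate.*

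**Proof:** Pick $x^{\pm}$ with $m/2\pm r$ ones and $y^{\pm}$ with $m/2\pm s$ ones. For a function $f(x,y)$ put

$$\Delta f:=f(x^+,y^+)+f(x^-,y^-)-f(x^+,y^-)-f(x^-,y^+).$$

The function $F_m$ is 0 at the first two points and 1 at the last two. So the weighted sum $S$ at the top gate has $\Delta S<0$. Since $\Delta$ is linear and vanishes on affine functions of the inputs, some bottom gate $g=[\,au+bv\ge\tau\,]$ has $\Delta g\neq0$. Now

$$\Delta g=\varphi(ar+bs)-\varphi(ar-bs),\qquad\text{where }\varphi(z):=[z\ge\tau]+[-z\ge\tau].$$

The function $\varphi$ is even, constant on $|z|<|\tau|$, and constant on $|z|>|\tau|$. Hence $|ar+bs|\ne|ar-bs|$, and $|\tau|$ lies in the closed interval between these two numbers. That is, $ab\neq0$ and

$$\big|\,|a|r-|b|s\,\big|\le|\tau|\le|a|r+|b|s. \qquad\square$$

### 3.3 Counting Scales

**Proof of Theorem 2:** Let a circuit with $k\ge1$ bottom gates compute $F_n$. Put $m=2\cdot25^{3k}$, and suppose that $n\ge m+2k^2m(m+1)^2$. By Lemmas 1 and 2, some $k$ symmetric gates cover all of the $3k+1$ pairs

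$$(5^i,25^i),\qquad i=0,\dots,3k.$$

If a gate covers the $i$-th pair, then the two largest of the numbers $|a|5^i,\ |b|25^i,\ |\tau|$ are positive and their ratio lies in $[\frac12,2]$. But the ratio of any two nonzero ones among these three is a geometric progression in $i$ with quotient $5^{\pm1}$ or $25^{\pm1}$, so it lies in $[\frac12,2]$ for at most one $i$. Hence each gate covers at most three of the pairs, a contradiction.

It follows that $n<m+2k^2m(m+1)^2=2^{O(k)}$. □

Theorems 1 and 2 contain Theorems 4.1 and 4.2 of [MSS], so the proof of the separation is complete.

## 4 THE OPTIMAL NUMBER OF BOOLEAN GATES

Section 3.3 used only one sequence of pairs $(r,s)$. Letting $r$ and $s$ vary independently gives the true order of growth.

**Theorem 3** *The minimum size of a depth 2 boolean threshold circuit for $F_n$ is $\Theta(\log^2n)$. The upper bound holds with top weights $\pm1$ and without wires from the inputs to the top gate.*

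The next lemma is a discrete form of a known fact: the set of $(p,q)$ for which $p,q,1$ are the sides of a triangle has finite area in logarithmic coordinates (see [P]).

**Lemma 3** *Let $M\geq 2$ be an integer, and give each pair $(r,s)\in\{M,\dots,M^2\}^2$ the mass $1/(rs)$. The pairs covered by one symmetric gate have total mass at most 26.*

**Proof:** We may assume that $\alpha=|a|$ and $\beta=|b|$ are positive. By symmetry, it suffices to bound by 13 the mass of the covered pairs with $\alpha r\ge\beta s$.

Fix $s$, and put $P=\max(\beta s,|\tau|)$ and $Q=\min(\beta s,|\tau|)$. Each $r$ in question satisfies $P-Q\le\alpha r\le P+Q$ and $\alpha r\ge Q$, and hence also $2\alpha r\ge P$. So there are at most $1+2Q/\alpha$ such $r$. Bounding $1/r$ by $1/M$ for one of them and by $2\alpha/P$ for the others, we get $\sum_r 1/r\le 1/M+4Q/P$.

Now multiply by $1/s$ and sum over $s$. With $z=|\tau|/\beta$, and $s$ running over positive integers, the mass is at most

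$$\frac1M\sum_{s=M}^{M^2}\frac1s+4\sum_{s\le z}\frac1z+4\sum_{s>z}\frac z{s^2}\ \le\ 1+4+8. \qquad\square$$

**Proof of Theorem 3:** For the lower bound, let a circuit with $k$ bottom gates compute $F_n$. We may assume that $k\le\ln^2n$. Put $M=\lfloor n^{1/7}\rfloor$ and $m=2M^2$. Then $m+2k^2m(m+1)^2=O(n^{6/7}\log^4n)$, so Lemma 1 applies for large $n$. By Lemma 2, the $k$ restricted gates cover all of $\{M,\dots,M^2\}^2$. Lemma 3 now gives

$$26k\ \ge\ \Big(\sum_{r=M}^{M^2}\frac1r\Big)^2\ \ge\ \ln^2M\ =\ \Omega(\log^2n).$$

For the upper bound we imitate the circuit of Theorem 1 at every pair of dyadic scales. With $X,Y$ as in (1) and integers $0\le i,j\le\log_2(2n+1)$, let

$$D_{ij}:=\big[\,|2^{-i}X-2^{-j}Y|\ge2\,\big]-\big[\,|2^{-i}X+2^{-j}Y|\ge2\,\big].$$

Since $[\,|z|\ge2\,]=[z\ge2]+[-z\ge2]$, each $D_{ij}$ is a signed sum of four gates. If $XY>0$, then all $D_{ij}\le0$. If $XY<0$, then all $D_{ij}\ge0$, and $D_{ij}=1$ for the indices with $2^{-i}|X|,\,2^{-j}|Y|\in[1,2)$. Therefore $F_n=[\,\sum_{i,j}D_{ij}\ge1\,]$, which is a depth 2 circuit with $O(\log^2n)$ gates. □
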